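\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\mc{\mathcal}
\def\R{\mathbb R}
\DeclareMathOperator{\med}{med}

\title{\LARGE \bf Convergence and chaos in hybrid integrator-gain system control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition for the interconnection of a hybrid integrator-gain system (HIGS) and a strictly proper single-input single-output linear plant to be exponentially convergent, uniformly over its inputs. The condition is exponential stability of a linear reset system under arbitrary reset times. The same system gives the exact incremental gains of the loop. If its growth exponent is positive and the plant is stable, then suitable periodic inputs produce arbitrarily many coexisting attractors. If, in addition, the slowest plant modes are oscillatory, then the period map can approximate any continuous scalar map, and chaotic responses occur. The exponent is positive for every negative imaginary (NI) plant of this type in positive feedback with any HIGS without leakage. Thus no tuning of such a HIGS gives a stable NI plant a unique steady-state response to every periodic disturbance. We apply the results to a model of a MEMS nanopositioner.
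\end{abstract}

\section{INTRODUCTION}
A hybrid integrator-gain system (HIGS) is an integrator whose state is confined between zero and a fixed multiple of its input~\cite{Deenen17,Deenen21}. At high frequencies its describing function rolls off like an integrator but lags by only about $38$ degrees. It is used in precision motion control, and it can avoid overshoot that no linear controller can avoid~\cite{Eijnden20}.

Negative imaginary (NI) systems model flexible structures with collocated force inputs and position outputs~\cite{Lanzon08,Xiong10}. Shi, Nikooienejad, Petersen and Moheimani~\cite{Shi22} showed that a HIGS is a nonlinear NI system, and that a strictly proper single-input single-output (SISO) NI plant is asymptotically stabilized by a suitable HIGS in positive feedback. This approach has been extended to multivariable plants~\cite{Shi23}, integral resonant controllers (IRC)~\cite{Shi24} and digital control~\cite{Shi26}. The stability theorem of~\cite{Shi22} concerns the unforced loop, while performance is assessed there with a closed-loop Bode plot computed from the describing function.

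A Bode plot presumes that a periodic input determines one steady-state response. For nonlinear systems this is guaranteed by \emph{convergence}~\cite{Pavlov07}, which does not follow from stability. For example, stability multipliers need not preserve incremental positivity~\cite{Kulkarni02}, and forced Lur'e systems can respond in complicated ways~\cite{Heath}. The work closest to ours is that of van den Eijnden et al., who obtained sufficient conditions for convergence and incremental stability of HIGS loops from piecewise quadratic Lyapunov functions~\cite{Eijnden22} and from a small-gain argument~\cite{Eijnden23}. To our knowledge, no necessary and sufficient condition has been given, and the question has not been settled for the NI loops of~\cite{Shi22}.

We treat one HIGS, possibly with leakage, connected to any strictly proper SISO linear plant. We associate with the loop a linear reset system and its worst-case growth exponent $\lambda$. Theorem~\ref{thm:exact} shows that this system describes the increments of the loop without conservatism. In particular, the loop is exponentially convergent, uniformly over its inputs, if and only if $\lambda<0$. Theorem~\ref{thm:universal} and Corollary~\ref{cor:chaos} describe what happens for a stable plant when $\lambda>0$. Suitable periodic inputs then produce any number of attractors. They also produce chaos if the slowest plant modes are oscillatory. Theorem~\ref{thm:NI} shows that $\lambda>0$ for every NI plant and every HIGS without leakage. The inputs in these results are specially constructed. However, Theorem~\ref{thm:sine} shows that for each HIGS without leakage, one sinusoid already gives three periodic responses with a suitable second-order NI plant.

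Several tools are borrowed. We use Moreau's catching-up approximation~\cite{Moreau77}, which is also related to the sampled HIGS of~\cite{Sharif24}. Shaping a nonlinearity by a fast input is the idea of dither~\cite{Zames76}. We also use the minimal rank method for matrix semigroups~\cite{Radjavi00}, approximation of increasing maps by flows~\cite{Li23}, and covering relations~\cite{Zgliczynski04}.

Section~\ref{sec:pre} introduces the loop and the definitions. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:example} revisits the nanopositioner of~\cite{Shi22}, and Section~\ref{sec:conclusion} gives conclusions.

{\bf Notation}: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\med$ is the median of three real numbers. For two solutions, the prefix $\delta$ denotes the difference of corresponding signals. A plant is called stable if its state matrix is Hurwitz. Its slowest modes are the eigenvalues of largest real part.

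\section{PRELIMINARIES}\label{sec:pre}
\subsection{Hybrid Integrator-Gain System}
Let $k_h>0$, $\omega_h>0$ and $\alpha\ge0$. A HIGS with input $e$ and output $x_h$ is given by
\begin{equation}\label{eq:higs}
\mc H:\begin{cases}
\dot x_h=\omega_he-\alpha x_h,&(e,x_h,\dot e)\in\mc F\setminus\mc F_2,\\
x_h=k_he,&(e,x_h,\dot e)\in\mc F_2,
\end{cases}
\end{equation}
where
\begin{align*}
\mc F&=\{k_hex_h\ge x_h^2\},\\
\mc F_2&=\{x_h=k_he,\ e(\omega_he-\alpha x_h)>k_he\dot e\}.
\end{align*}
The two cases are the integrator mode and the gain mode. The HIGS of~\cite{Deenen17,Shi22} has leakage $\alpha=0$. The HIGS-based IRC of~\cite{Shi24} has the form (\ref{eq:higs}) with $\alpha>0$.

We study the loop formed by (\ref{eq:higs}) and
\begin{equation}\label{eq:plant}
\dot x=Ax+B(x_h+d),\quad y=Cx,\quad e=y+r.
\end{equation}
Throughout, $(A,B,C)$ is a minimal SISO realization of $G(s)$, of order $n\ge1$. Negative feedback is covered by changing the sign of $G$. An \emph{input} consists of a locally Lipschitz reference or noise signal $r$ and a measurable, locally bounded disturbance $d$.

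A \emph{solution} $\xi=(x,x_h)$ is locally absolutely continuous, satisfies the sector constraint $\mc F$ at all times, and satisfies (\ref{eq:higs}) and (\ref{eq:plant}) almost everywhere (a.e.). Put $\rho=\dot x_h-\omega_he+\alpha x_h$. Since $\dot x_h=k_h\dot e$ a.e.\ on the set where $x_h=k_he$, equation (\ref{eq:higs}) says that, a.e.,
\begin{equation}\label{eq:rho}
\rho\ne0\quad\Longrightarrow\quad x_h=k_he\ \text{ and }\ \rho e<0.
\end{equation}
In particular,
\begin{equation}\label{eq:basic}
|x_h|\le k_h|e|,\qquad \tfrac{d}{dt}|x_h|\le\omega_h|e|.
\end{equation}
Multiplying a solution and its input by a real constant gives another solution. An initial value $x_h$ outside the sector is understood to be replaced by $\med(0,k_he,x_h)$.

\subsection{Convergent Systems}
\begin{definition}[cf.~\cite{Pavlov07}]\label{def:conv}
The loop is \emph{exponentially convergent} if there are $M$ and $\mu<0$ with the following property. For every bounded input on $\R$ there is a bounded solution $\bar\xi$ on $\R$ such that every solution $\xi$ with this input satisfies
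\[
\|\xi(t)-\bar\xi(t)\|\le Me^{\mu(t-t_0)}\|\xi(t_0)-\bar\xi(t_0)\|,\quad t\ge t_0.
\]
\end{definition}
The constants do not depend on the input. The steady state $\bar\xi$ is necessarily unique, so it is $T$-periodic whenever the input is.

The \emph{incremental $L_p$ gain} from $d$ to $y$ is the least $\gamma\in[0,\infty]$ such that $\|\delta y\|_{L_p[0,T]}\le\gamma\|\delta d\|_{L_p[0,T]}$ for all $T$ and all pairs of solutions that start at zero and have the same $r$. The gain from $r$ to $y$ is defined analogously.

\subsection{Negative Imaginary Systems}
\begin{definition}[\cite{Lanzon08,Xiong10}]
A real-rational SISO transfer function $G$ is NI if it has no poles at the origin or in the open right half-plane, $\operatorname{Im}G(j\omega)\le0$ whenever $\omega>0$ and $j\omega$ is not a pole, and every pole $j\omega_0$ with $\omega_0>0$ is simple with $\lim_{s\to j\omega_0}j(s-j\omega_0)G(s)\ge0$.
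\end{definition}
If $G$ in (\ref{eq:plant}) is NI, then the NI lemma~\cite{Xiong10} gives $\det A\ne0$ and a matrix $Y=Y^T>0$ with $B=-AYC^T$. Hence
\begin{equation}\label{eq:dc}
G(0)=CYC^T>0.
\end{equation}

\section{MAIN RESULTS}\label{sec:main}
\subsection{An Exact Condition for Convergence}
A \emph{schedule} is a locally finite, possibly empty, set of times $t_i\ge0$ together with gains $\kappa_i\in\{0,k_h\}$. For each schedule, consider the linear \emph{reset system}
\begin{subequations}\label{eq:reset}
\begin{align}
&\dot\chi=A\chi+B(\zeta+d),\quad \dot\zeta=\omega_h(C\chi+r)-\alpha\zeta,\label{eq:flow}\\
&\zeta(t_i^+)=\kappa_i\big(C\chi(t_i)+r(t_i)\big).\label{eq:jump}
\end{align}
\end{subequations}
The reset times do not depend on the state. Define
\[
A_I=\begin{bmatrix}A&B\\ \omega_hC&-\alpha\end{bmatrix},\quad
\begin{bmatrix}\Phi(h)&\Gamma(h)\end{bmatrix}=\begin{bmatrix}I&0\end{bmatrix}e^{A_Ih},
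\]
and $S_\kappa(h)=\Phi(h)+\kappa\Gamma(h)C$. With zero input, $S_\kappa(h)$ advances $\chi$ by time $h$ after a reset with gain $\kappa$. Let $\lambda$ be the infimum of all $\mu$ for which there is $M$ such that
\begin{equation}\label{eq:products}
\|S_{\kappa_N}(h_N)\cdots S_{\kappa_1}(h_1)\|\le Me^{\mu(h_1+\dots+h_N)}
\end{equation}
for all $N$, all $h_i\ge0$ and all $\kappa_i\in\{0,k_h\}$.

We need three lemmas. Existence of solutions has been studied in~\cite{Deenen21}. The first lemma supplies the particular approximation used below.

\begin{lemma}\label{lem:scheme}
For every input and initial state, the loop has a unique solution on $[0,\infty)$. On each interval $[0,T]$ it is a Lipschitz function of $(\xi(0),r,d)$ in the supremum norm. Let $\xi^\Delta$ have the same initial state, follow the linear equations (\ref{eq:flow}), and have $x_h$ replaced by $\med(0,k_he,x_h)$ at times $\Delta,2\Delta,\dots$. Then $\xi^\Delta\to\xi$ uniformly on $[0,T]$ as $\Delta\to0$.
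\end{lemma}
\begin{proof}
We have $|x_h^\Delta(t)|\le(k_h+\omega_h\Delta)\sup_{[0,t]}|e^\Delta|$. By Gronwall's inequality, the $\xi^\Delta$ are uniformly bounded on $[0,T]$. Thus $x^\Delta$ and $e^\Delta$ are uniformly Lipschitz, and the jumps of $x_h^\Delta$ are $O(\Delta)$. By the Arzel\`a--Ascoli theorem, every sequence $\Delta\to0$ has a subsequence along which $\xi^\Delta$ converges uniformly. The limit is Lipschitz and satisfies (\ref{eq:plant}) and the sector constraint.

Consider a compact interval on which the limit has $e>0$. For small $\Delta$, all jumps in this interval are downward and end at $k_he^\Delta$. Hence $\rho\le0$ a.e.\ there, and $\rho=0$ a.e.\ where $x_h<k_he$. The case $e<0$ is symmetric. Where $e=0$ we have $x_h=0$, so $\rho=0$ a.e. This proves (\ref{eq:rho}).

Now take two solutions $\xi$ and $\xi'$, and let $\delta\xi=\xi-\xi'$. If $\rho>0$, then $x_h=\min(0,k_he)$. If $\rho'<0$, then $x_h'=\max(0,k_he')$. In either case the sector constraint gives $\delta x_h\le k_h|\delta e|$. Therefore $\delta\dot x_h\le\omega_h|\delta e|$ a.e.\ where $\delta x_h>k_h|\delta e|$. Interchanging the solutions and integrating, we obtain
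\begin{equation}\label{eq:lip}
|\delta x_h(t)|\le|\delta x_h(0)|+(k_h+\omega_ht)\sup_{[0,t]}|\delta e|.
\end{equation}
Gronwall's inequality now gives Lipschitz dependence and uniqueness. Uniqueness implies convergence of the whole family $\xi^\Delta$.
\end{proof}

\begin{lemma}\label{lem:hull}
On each interval $[0,T]$, the difference $\delta\xi$ of two solutions of the loop is a uniform limit of convex combinations of solutions of (\ref{eq:reset}), all with input $(\delta r,\delta d)$ and initial state $\delta\xi(0)$.
\end{lemma}
\begin{proof}
The median is nondecreasing in each argument and commutes with adding a constant to all arguments. Hence the difference of two medians lies between the least and greatest differences of their arguments. At time $i\Delta$, the two approximations from Lemma~\ref{lem:scheme} therefore satisfy
\[
(\delta x_h^\Delta)^+=p_{i0}\cdot0+p_{i1}k_h\,\delta e^\Delta+p_{i2}(\delta x_h^\Delta)^-
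\]
for some nonnegative numbers with $p_{i0}+p_{i1}+p_{i2}=1$. Fix these numbers. Independently at each time $i\Delta\le T$, choose a reset with gain $0$, a reset with gain $k_h$, or no reset, with these probabilities. Since (\ref{eq:reset}) is affine in the state, its expected solution obeys the same equations as $\delta\xi^\Delta$. Thus $\delta\xi^\Delta$ is a finite convex combination of the required kind. Let $\Delta\to0$.
\end{proof}

The next lemma gives a converse. One input can impose a prescribed reset on a whole bounded set of solutions, and the reset can even be nonlinear. A \emph{ramp} is a function of the form $\varphi(w)=a+k_h\min(w,b)$ or $\varphi(w)=a+k_h\max(w,b)$. On any bounded interval, both $0$ and $k_hw$ are ramps.

\begin{lemma}\label{lem:realize}
Fix $h>0$, a ramp $\varphi$, a bounded set of initial states, and a finite set of inputs $(r_0,d_0)$. For such data, let $(\chi,\zeta)$ solve (\ref{eq:flow}) with input $(r_0,d_0)$ and
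\[
\chi(0)=x(0),\qquad\zeta(0)=\varphi(Cx(0)+r_0(0)).
\]
There are inputs $(r_\epsilon,d_\epsilon)$ on $[0,h]$, common to all the data and with $r_\epsilon(0)=r_\epsilon(h)=0$, for which the solution of the loop with input $(r_0+r_\epsilon,d_0+d_\epsilon)$ satisfies
\[
\sup_{[0,h]}\|x-\chi\|+|x_h(h)|=O(\epsilon)
\]
as $\epsilon\to0$, uniformly over the data.
\end{lemma}
\begin{proof}
By changing the signs of all signals, we may assume that $\varphi(w)=a+k_h\min(w,b)$. Put $w=Cx+r_0$, so that $e=w+r_\epsilon$. Choose $R>|b|$ such that $|C\chi+r_0|\le R-1$ on $[0,h]$ for all the data. We construct the input in five steps, with $d_\epsilon=0$ except in Step 4. The estimates are made up to the first time at which $|w|=R$.

\textit{Step 1.} On $[0,\epsilon]$, let $r_\epsilon$ move piecewise linearly from $0$ to $-5R$ and then to $5R$. Then $e$ has a zero, and (\ref{eq:basic}) gives $x_h(\epsilon)=O(\epsilon)$.

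\textit{Step 2.} On $[\epsilon,2\epsilon]$, let $r_\epsilon$ be $5R$ plus a triangular pulse of area $k_h(2R+b)/\omega_h$. By (\ref{eq:basic}), $x_h<3k_hR<k_he$ for small $\epsilon$. The integrator mode is therefore active, and $x_h(2\epsilon)=k_h(2R+b)+O(\epsilon)$.

\textit{Step 3.} On $[2\epsilon,3\epsilon]$, let $r_\epsilon$ move from $5R$ to $2R$ and back. So far $x_h$ has been bounded independently of $\epsilon$, so $x=x(0)+O(\epsilon)$. Thus $e$ is positive, with minimum $2R+w(0)+O(\epsilon)$. It follows that
\[
x_h(3\epsilon)=2k_hR+k_h\min(w(0),b)+O(\epsilon).
\]
Indeed, (\ref{eq:basic}) gives the upper bound. For the lower bound, $x_h$ follows the integrator equation after its last contact with $k_he$, or throughout the step if there is no contact.

\textit{Step 4.} On $[3\epsilon,h-\epsilon]$, let
\[
r_\epsilon(t)=5R\exp\big(7\omega_h(t-3\epsilon)/k_h\big).
\]
Then $\frac45r_\epsilon\le e\le\frac65r_\epsilon$, and (\ref{eq:basic}) gives
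\[
x_h\le3k_hR+\tfrac6{35}k_hr_\epsilon\le\tfrac{27}{35}k_hr_\epsilon<k_he.
\]
The integrator mode is active throughout. Set $d_\epsilon=-q$, where $\dot q=\omega_hr_\epsilon-\alpha q$ and $q(3\epsilon)=2k_hR-a$. Then $(x,x_h-q)$ solves (\ref{eq:flow}) with input $(r_0,d_0)$. It starts within $O(\epsilon)$ of $(\chi,\zeta)$, and so it stays within $O(\epsilon)$.

\textit{Step 5.} On $[h-\epsilon,h]$, let $r_\epsilon$ move to $-5R$ and then to $0$. As in Step 1, $x_h(h)=O(\epsilon)$, and $x$ changes by $O(\epsilon)$.

In all steps $x-\chi=O(\epsilon)$. Hence $|w|$ never reaches $R$ when $\epsilon$ is small, and the estimates hold on all of $[0,h]$.
\end{proof}

Since $r_\epsilon$ vanishes at both ends, these inputs can be concatenated. In particular, they reproduce, to any accuracy, the component $\chi$ of (\ref{eq:reset}) on a finite interval for any schedule with a reset at time zero.

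\begin{theorem}\label{thm:exact}
Consider the loop (\ref{eq:higs}), (\ref{eq:plant}).
\begin{enumerate}
\item For each $\mu\in\R$, inequality (\ref{eq:products}) holds for some $M$ if and only if there is $M'$ such that any two solutions with a common input satisfy
\begin{equation}\label{eq:incr}
\|\delta\xi(t)\|\le M'e^{\mu t}\|\delta\xi(0)\|,\quad t\ge0.
\end{equation}
\item The loop is exponentially convergent if and only if $\lambda<0$. In that case, for each $\mu\in(\lambda,0)$ there is $M'$ such that any two solutions satisfy
\begin{equation}\label{eq:iss}
\|\delta\xi(t)\|\le M'\Big(e^{\mu t}\|\delta\xi(0)\|+\sup_{[0,t]}\|(\delta r,\delta d)\|\Big).
\end{equation}
\item For $1\le p\le\infty$, the incremental $L_p$ gain from $d$ to $y$ equals the supremum over schedules of the $L_p$ gain of (\ref{eq:reset}) from $d$ to $C\chi$. The same holds for $r$.
\end{enumerate}
\end{theorem}
\begin{proof}
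1) Suppose (\ref{eq:products}) holds. Since $\Phi=S_0$, $k_h\Gamma C=S_{k_h}-S_0$ and $C\ne0$, both $\Phi(h)$ and $\Gamma(h)$ are $O(e^{\mu h})$. Hence every unforced solution of (\ref{eq:reset}) satisfies $\|\chi(t)\|\le M_1e^{\mu t}\|(\chi,\zeta)(0)\|$, with $M_1$ independent of the schedule. To bound $\zeta(t)$, delete all later resets. Since $B\ne0$, the linear map from $(\chi,\zeta)(t)$ to the restriction of $\chi$ to $[t,t+1]$ is then injective, and it does not depend on $t$. So $\zeta(t)$ obeys a bound of the same form. Lemma~\ref{lem:hull} gives (\ref{eq:incr}).

Conversely, let $S$ be a product in (\ref{eq:products}), of total duration $T$. Concatenate the inputs of Lemma~\ref{lem:realize} for the initial states $(x,0)$ and $(0,0)$, with $(r_0,d_0)=0$. Then $\delta x(T)$ is arbitrarily close to $Sx$. Thus (\ref{eq:incr}) gives $\|Sx\|\le M'e^{\mu T}\|x\|$.

2) Let $\lambda<\mu<0$. In (\ref{eq:reset}), let $q(t)=\kappa_ir(t_i)$, where $t_i$ is the most recent reset, and let $q=0$ before the first reset. Then $(\chi,\zeta-q)$ obeys the unforced reset law. Its differential equation has the forcing term $(B(d+q),\omega_hr-\alpha q)$. Variation of constants and the bound in part 1) give an estimate of the form (\ref{eq:iss}), uniformly over schedules. Lemma~\ref{lem:hull} transfers it to the loop.

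Given a bounded input on $\R$, consider the solutions that start from zero at times $-1,-2,\dots$. By (\ref{eq:iss}) they are uniformly bounded and form a Cauchy sequence on each compact interval. Their limit is a solution by Lemma~\ref{lem:scheme}, and it has the property in Definition~\ref{def:conv}.

Conversely, suppose that the loop is exponentially convergent. Extend the inputs used in part 1) by zero outside $[0,T]$. Comparison with the zero solution as $t_0\to-\infty$ shows that $\bar\xi(0)=0$. The argument of part 1) therefore gives (\ref{eq:products}) with some $\mu<0$.

3) Lemma~\ref{lem:hull} and the triangle inequality bound the incremental gain by the supremum. For the reverse inequality, fix a schedule and an input $(r_0,d_0)$ of (\ref{eq:reset}). As the initial state is zero, we may add a reset with gain $0$ at time zero if there is none. Apply Lemma~\ref{lem:realize} on successive intervals to the two inputs $(r_0,d_0)$ and $(0,0)$. The resulting loop inputs differ by exactly $(r_0,d_0)$, and $\delta y\to C\chi$ uniformly on any given finite interval.
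\end{proof}

\begin{remark}\label{rem:lower}
The empty schedule shows that $\lambda$ is at least the real part of every eigenvalue of $A_I$. Also,
\begin{equation}\label{eq:short}
\Phi(h)=I+hA+O(h^2),\quad\Gamma(h)=hB+O(h^2).
\end{equation}
Rapid alternation of $S_0$ and $S_{k_h}$ therefore approximates $e^{(A+\kappa BC)t}$ for any $\kappa\in[0,k_h]$. So $\lambda$ is at least the growth rate of $\dot x=(A+\kappa(t)BC)x$ for every piecewise constant $\kappa(t)\in[0,k_h]$. This bound does not depend on $\omega_h$ or $\alpha$.
\end{remark}

\begin{remark}
For a first-order plant the products are scalar and the test is explicit. Take $G(s)=-1/(s+2)$, $\omega_h=1$ and $\alpha=0$. Then $S_\kappa(h)=(1-(1+\kappa)h)e^{-h}$. Here $\lambda<0$ exactly when $\min_hS_{k_h}(h)>-1$, that is,
\[
\ln(1+k_h)<1+1/(1+k_h).
\]
The threshold is $k_h\approx2.591$. Above it $\lambda>0$, although both modes of the loop are stable for every $k_h$.
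\end{remark}

\subsection{Multiple Steady States and Chaos}
Let $\mc S$ be the closure of the set of products in (\ref{eq:products}). It is a semigroup. It is connected, since each product can be joined to $I$ by shrinking its durations. By Remark~\ref{rem:lower}, it contains $e^{At}$ for all $t\ge0$.

\begin{lemma}\label{lem:rank}
Suppose that $A$ is Hurwitz and $\mc S$ is unbounded. Then there are $v,m\in\R^n$ with $m^Tv=1$ such that $avm^T\in\mc S$ for all $a\ge0$. Moreover, $m^Te^{At}$ contains only the slowest modes of $A$.
\end{lemma}
\begin{proof}
For $x\ne0$, the span of $\mc Sx$ is invariant under $\mc S$. By (\ref{eq:short}) it is invariant under $A$ and $BC$. By observability it contains $B$, and by controllability it equals $\R^n$. Dually, $x^T\mc S$ spans all row vectors. We refer to these facts as irreducibility.

Let $\mc Z$ be the set of limits of sequences $c_iS_i$ with $S_i\in\mc S$ and $0<c_i\to0$. It is a closed cone with a nonzero element. It is closed under multiplication on either side by elements of $\mc S$ or $\mc Z$. Choose a nonzero $Q\in\mc Z$ of least rank $q$, and write $Q=VW$ with $V\in\R^{n\times q}$ and $W\in\R^{q\times n}$. We first show that $q=1$.

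Let $\mc T$ be the closed semigroup generated by the matrices $cWSV$ with $c>0$ and $S\in\mc S$. If $T\in\mc T$, then $VTW\in\mc Z$. By minimality of $q$, the matrix $T$ is zero or invertible. Hence $|\det T|$ has a positive minimum on the unit sphere of $\mc T$. It follows that $\{T\in\mc T:|\det T|=1\}$ is a compact semigroup of invertible matrices, and so a compact group. A compact group preserves an inner product. After a change of basis in $\R^q$, every element of $\mc T$ is therefore a multiple of an orthogonal matrix.

By irreducibility, choose $S\in\mc S$ with $WSV\ne0$. Put $W_1=WSe^{A\tau}$ and $V_1=e^{A\tau}V$. By minimality of $(A,B,C)$ and analyticity, there is a small $\tau>0$ for which $W_1V_1$, $W_1B$ and $b^T=CV_1$ are all nonzero. The matrices $T_\kappa=W_1S_\kappa(h)V_1$, $\kappa\in\{0,k_h\}$, lie in $\mc T$. Both tend to the invertible matrix $W_1V_1$ as $h\to0$, and for small $h>0$,
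\[
T_{k_h}-T_0=k_hW_1\Gamma(h)b^T\ne0.
\]
Suppose $q\ge2$. The two matrices agree on the nonzero subspace $b^\perp$, so they are multiples of orthogonal matrices with the same scale factor. Since they differ, $T_{k_h}b=-T_0b$. Letting $h\to0$ gives a contradiction. Thus $q=1$.

Write $Q=\lim c_iS_i$. Since $A$ is Hurwitz, there are $t_i\to\infty$ with $\|e^{At_i}\|=c_i$ for large $i$. Along a subsequence, $e^{At_i}/c_i\to N\ne0$. As $\|e^{At}\|$ is at least the spectral radius of $e^{At}$, the matrix $N$ vanishes on the generalized eigenspaces of all modes other than the slowest. Choose $X\in\mc S$ with $QXN\ne0$. Then
\[
E=QXN=\lim S_iXe^{At_i}\in\mc S
\]
has rank one. Write $E=v_0m^T$. The vector $m$ has the stated spectral property.

Finally, let $J=\{m^TSv_0:S\in\mc S\}$. This set is an interval, and it contains $0$ because $0\in\mc S$. It is closed under multiplication, since
\[
(m^TSv_0)(m^TS'v_0)=m^TSES'v_0.
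\]
It is unbounded, since otherwise irreducibility would make $\mc S$ bounded. Hence $[0,\infty)\subset J$. Choose $S$ with $m^TSv_0=1$ and put $v=Sv_0$. Given $a\ge0$, choose $S'$ with $m^TS'v_0=a$. Then $SES'E=avm^T$.
\end{proof}

For a $T$-periodic input, the \emph{period map} $\Pi:\R^{n+1}\to\R^{n+1}$ sends the initial state to $\xi(T)$. It is continuous by Lemma~\ref{lem:scheme}.

\begin{theorem}\label{thm:universal}
Suppose that $A$ is Hurwitz. If $\lambda\le0$, then (\ref{eq:incr}) holds with $\mu=0$. If $\lambda>0$, then there are $v,m\in\R^n$ with $m^Tv=1$ and the following property. For every nondecreasing continuous $f:\R\to\R$, every bounded set $X\subset\R^{n+1}$ and every $\eta>0$, some periodic input satisfies
\[
\|\Pi(x,x_h)-(vf(m^Tx),0)\|<\eta\quad\text{on }X.
\]
If, in addition, none of the slowest modes of $A$ is real, then this holds for every continuous $f$.
\end{theorem}
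\begin{proof}
If $\mc S$ is bounded, then $\lambda\le0$ and Theorem~\ref{thm:exact} gives (\ref{eq:incr}) with $\mu=0$. If $\mc S$ is unbounded, take $v$ and $m$ from Lemma~\ref{lem:rank}. A product close to $2vm^T$ has spectral radius greater than one, so $\lambda>0$. It remains to prove the approximation property in this case.

Let $\mc P$ be the set of continuous maps $P:\R^n\to\R^n$ for which $(x,x_h)\mapsto(P(x),0)$ can be approximated uniformly on each bounded set by period maps of inputs with $r(0)=0$. The periods may vary. The set $\mc P$ is closed under locally uniform limits. By concatenating periods, it is also closed under composition. Lemma~\ref{lem:realize} shows that it contains
\begin{equation}\label{eq:prim}
x\mapsto\Phi(h)x+\Gamma(h)\varphi(Cx)
\end{equation}
for every ramp $\varphi$, and hence it contains $\mc S$. By controllability, $d_0$ in Lemma~\ref{lem:realize} can be chosen to give $x\mapsto\Phi(h)x+x_0$ for any $x_0$ and any $h>0$. Letting $h\to0$ shows that $\mc P$ contains all translations.

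Let $\mc C$ be the set of continuous $f$ for which $x\mapsto vf(m^Tx)$ belongs to $\mc P$. It too is closed under composition and locally uniform limits. By Lemma~\ref{lem:rank},
\begin{equation}\label{eq:compress}
z\mapsto a\,m^TP(vz)\ \text{ lies in }\mc C\quad(P\in\mc P,\ a\ge0).
\end{equation}

Below, piecewise linear means continuous with finitely many linear pieces. Let $g$ be piecewise linear. Up to a linear term, it is a positive combination of ramps, with one ramp for each corner. So there are ramps $\varphi_i$, convex weights $p_i$, and constants $c>0$ and $\kappa$ with $\sum p_i\varphi_i(w)=cg(w)+\kappa w$. (If $g$ has no corner, use two opposite ramps.) Compose the maps (\ref{eq:prim}) for these ramps, with $h=\theta p_i$. By (\ref{eq:short}), the result $P_\theta\in\mc P$ satisfies
\[
P_\theta(x)=x+\theta(A+\kappa BC)x+\theta cBg(Cx)+O(\theta^2)
\]
uniformly on bounded sets. For $t>\tau>0$, put
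\[
L(t)=m^Te^{At}v,\quad\beta_1(t)=m^Te^{A(t-\tau)}B,\quad\beta_2=Ce^{A\tau}v.
\]
Then, locally uniformly in $t$ and $z$,
\begin{multline}\label{eq:expand}
m^Te^{A(t-\tau)}P_\theta(e^{A\tau}vz)\\
=L_\theta(t)z+\theta c\beta_1(t)g(\beta_2z)+O(\theta^2),
\end{multline}
where $L_\theta=L+O(\theta)$ is continuous. For fixed $t$, minimality and analyticity give $\beta_1(t)\beta_2\ne0$ for all but finitely many $\tau\in(0,t)$. For such $\tau$, the function $\psi(z)=\beta_1(t)g(\beta_2z)$ can be made any piecewise linear function.

\textit{Case 1: $f$ is nondecreasing.} Since $L(0)=1$, we can fix $t>0$ with $L(t)>0$. Divide (\ref{eq:expand}) by $L_\theta(t)$. By (\ref{eq:compress}), $\mc C$ contains maps
\[
z\mapsto z+\theta c'\psi(z)+O(\theta^2),\qquad c'=c/L(t)>0.
\]
Convergence of Euler's method shows that $\mc C$ contains the forward flow maps of $\dot z=\psi(z)$ for every piecewise linear $\psi$.

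Let $f$ be piecewise linear with positive slopes. Put $f_a=(1-a)\,\mathrm{id}+af$ and $\psi_a=(f-\mathrm{id})\circ f_a^{-1}$ for $a\in[0,1]$. The $\psi_a$ are piecewise linear and uniformly Lipschitz. The map
\[
f_{a+1/N}\circ f_a^{-1}=\mathrm{id}+\psi_a/N
\]
differs from the time-$1/N$ flow of $\psi_a$ by $O(N^{-2})$ on bounded sets. Composing these flows for $a=0,1/N,\dots,(N-1)/N$ approximates $f$ with error $O(1/N)$. So $f\in\mc C$. Such functions are dense among the nondecreasing continuous functions.

\textit{Case 2: no slowest mode is real.} By Lemma~\ref{lem:rank}, $L(t)$ is a real exponential times a nonzero polynomial in $t$ whose coefficients are sums of sinusoids of nonzero frequencies. The leading coefficient is almost periodic with mean zero, so it falls below a fixed negative value at arbitrarily large times. Thus $L$ changes sign at an isolated zero $t_0>0$. Choose $\tau$ and $g$ for $t=t_0$ and a given $\psi$. For small $\theta$, the function $L_\theta$ has a zero $t_\theta$, with $t_\theta\to t_0$. Set $t=t_\theta$ in (\ref{eq:expand}), divide by $\theta c$, and let $\theta\to0$. By (\ref{eq:compress}), $\psi\in\mc C$. Hence $\mc C$ contains all continuous functions.
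\end{proof}

\begin{corollary}\label{cor:chaos}
Suppose that $A$ is Hurwitz and $\lambda>0$. Let $N\ge2$.
\begin{enumerate}
\item For some periodic input, there are $N$ disjoint compact convex sets, each mapped into its own interior by $\Pi$. Each contains an attractor and a fixed point of $\Pi$.
\item Suppose also that none of the slowest modes of $A$ is real. For some periodic input, there are disjoint compact sets $Q_1,\dots,Q_N$ such that every sequence $i_0,i_1,\dots$ in $\{1,\dots,N\}$ is followed by a solution, in the sense that $\xi(lT)\in Q_{i_l}$ for all $l$. Every periodic sequence is followed by a periodic solution.
\end{enumerate}
In both parts we may take $d=0$ and $r$ a trigonometric polynomial of arbitrarily small amplitude. If $G(0)\ne0$, we may instead take $r=0$ and $d$ such a polynomial.
\end{corollary}
\begin{proof}
Use the coordinates $z=m^Tx$ and $w=(x-vz,x_h)$, and let $Q_i=\{|z-3i|\le1,\ \|w\|\le1\}$. For an admissible $f$, Theorem~\ref{thm:universal} gives an input for which, on all the $Q_i$,
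\begin{equation}\label{eq:near}
\Pi(\xi)=(f(z)+E_1(\xi),E_2(\xi)),\quad |E_1|,\|E_2\|<1.
\end{equation}

For part 1), take $f$ nondecreasing and equal to $3i$ on $[3i-1,3i+1]$. Then $\Pi$ maps $Q_i$ into its interior. The set $\bigcap_l\Pi^l(Q_i)$ is an attractor, and Brouwer's theorem gives a fixed point.

For part 2), take $f(z)=(3N+2)(z-3i)$ on $[3i-1,3i+1]$. Given a sequence of period $q$, read indices modulo $q$ and define a map on $Q_{i_0}\times\dots\times Q_{i_{q-1}}$ by
\[
z_l\mapsto3i_l+\frac{z_{l+1}-E_1(\xi_l)}{3N+2},\qquad w_{l+1}\mapsto E_2(\xi_l).
\]
By (\ref{eq:near}) it maps this compact convex set into itself. At a fixed point, $\Pi(\xi_l)=\xi_{l+1}$ for all $l$. This treats periodic sequences. Every finite word occurs at the start of a periodic sequence, so compactness gives the remaining sequences.

It remains to simplify the input. Let $x_d$ be the periodic solution of $\dot x=Ax+Bd$. Replacing $x$ by $x-x_d$ changes the input to $(r+Cx_d,0)$ and conjugates $\Pi$ by a translation. By Lemma~\ref{lem:scheme}, the strict inequalities (\ref{eq:near}) survive a small uniform change of the reference. We may therefore make it a trigonometric polynomial. They also survive a small change of its period, so we may assume that $G$ vanishes at none of its nonzero frequencies. If $G(0)\ne0$, this reference equals $Cx_{d'}$ for a trigonometric polynomial $d'$. The reverse translation then gives the input $(0,d')$. Finally, scaling the input and the sets by a common factor makes the amplitude arbitrarily small.
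\end{proof}

Part 2) is the sense in which we use the word chaos. It gives subharmonic responses of every order and uncountably many aperiodic bounded responses to one periodic input.

\subsection{Interconnection of a Linear NI System and a HIGS}
\begin{theorem}\label{thm:NI}
Let the plant in (\ref{eq:plant}) be NI, and let $\alpha=0$. For every $k_h>0$ and $\omega_h>0$, the equation $p=\omega_hG(p)$ has a root $p>0$, and $\lambda\ge p$. Hence the loop is not exponentially convergent. If $A$ is Hurwitz, then part 1) of Corollary~\ref{cor:chaos} holds with $r=0$. If also none of the slowest modes of $A$ is real, then so does part 2).
\end{theorem}
\begin{proof}
The function $s-\omega_hG(s)$ is continuous on $[0,\infty)$. It is negative at $0$ by (\ref{eq:dc}) and positive for large $s$. So it has a root $p>0$. Since
\[
\det(sI-A_I)=\det(sI-A)\,(s-\omega_hG(s)),
\]
$p$ is an eigenvalue of $A_I$. Apply Remark~\ref{rem:lower}, Theorem~\ref{thm:exact} and Corollary~\ref{cor:chaos}.
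\end{proof}

This includes the loops with $k_hG(0)<1$ whose unforced asymptotic stability is proved in~\cite{Shi22}. We next show that uniqueness can fail even for the input used to measure a Bode plot.

\begin{theorem}\label{thm:sine}
For every HIGS with $\alpha=0$, there are a stable second-order NI plant with $k_hG(0)<1$ and a sinusoidal disturbance of frequency $\Omega=(1+\sqrt2)\omega_h/k_h$ for which the loop, with $r=0$, has at least three solutions of period $2\pi/\Omega$.
\end{theorem}
\begin{proof}
Rescale time and the plant gain so that $\Omega=k_h=1$ and $\omega_h=\sqrt2-1$. If a Lipschitz $2\pi$-periodic signal $e$ has a zero, then the HIGS has a unique periodic response $\mc H(e)$, obtained by starting from $x_h=0$ at that zero. Applying (\ref{eq:lip}) from a zero of $e$ shows that $\mc H$ is Lipschitz on such signals in the supremum norm. For $a\in\mathbb C$, put $g_a(t)=\operatorname{Re}(ae^{2jt})$ and
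\[
U(a)=\frac1\pi\int_0^{2\pi}\mc H(\sin+g_a)(t)\,e^{-2jt}dt.
\]
Evaluation at the zeros of $g_a$ shows that $\sin+g_a$ takes values above $1/2$ and below $-1/2$. So $U$ is well defined.

We first linearize $U$ at zero. Let $\gamma=3\pi/4$. The signal $\mc H(\sin)$ equals $\omega_h(1-\cos t)$ on $[0,\gamma]$ and $\sin t$ on $[\gamma,\pi]$, and it changes sign under a shift by $\pi$. Thus $U(0)=0$. The zero crossings and the contact at $\gamma$ are transversal, and $\omega_h\sin t>\cos t$ on $[\gamma,\pi]$. For small $a$, the sequence of modes is therefore unchanged and the switching times move by $O(|a|)$. Up to $O(|a|^2)$ in $L_1[0,2\pi]$, the change in the output is the $\pi$-periodic function
\[
u_a(t)=\begin{cases}\omega_h\int_0^tg_a,&0<t<\gamma,\\ g_a(t),&\gamma<t<\pi.\end{cases}
\]
Hence $U(a)=Ja+O(|a|^2)$ for a real-linear map $Ja=J_1a+J_2\bar a$. Integration by parts gives
\begin{align*}
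\pi\operatorname{Im}(\bar aJa)&=\int_0^\pi u_a\dot g_a\\
&=\omega_h\Big(g_a(\gamma)\!\int_0^\gamma\! g_a-\!\int_0^\gamma\! g_a^2\Big)
+\frac{g_a(\pi)^2-g_a(\gamma)^2}2.
\end{align*}
For $g_a=\cos2t$, this is $\frac12-\frac{3\pi}8(\sqrt2-1)>0$. For $g_a=\sin2t$, it is $-\omega_h(\frac12+\frac{3\pi}8)-\frac12<0$. The circle $\{Ja/a:|a|=1\}$ has center $J_1$ and radius $|J_2|$, and it therefore meets both open half-planes. Choose $Z=c+2jb$ inside it with $b>0$.

The real-linear map $a\mapsto Za-Ja$ has determinant $|Z-J_1|^2-|J_2|^2<0$. So $F(a)=Za-U(a)$ has winding number $-1$ on a small circle $|a|=R_0$.

For large $a$, Lipschitz continuity, homogeneity and time invariance give $U(a)=Da+O(1)$, where $D$ is the describing function at frequency $2$. The NI inequality $x_h\dot x_h/k_h\le e\dot x_h$ of~\cite{Shi22}, integrated over a period, gives $\operatorname{Im}D\le0$. Thus $D\ne Z$, and $F$ has winding number $+1$ on a large circle $|a|=R_1$.

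Now take
\[
G_\epsilon(s)=\frac{\epsilon}{s^2+\epsilon bs+4+\epsilon c}.
\]
For small $\epsilon>0$, this plant is stable and NI, with $G_\epsilon(0)<1$ and $G_\epsilon(2j)=1/Z$. Also, $G_\epsilon(jl)=O(\epsilon/(1+l^2))$ for integers $l\ne\pm2$. Let $K_\epsilon$ act on periodic signals by deleting the second harmonic and then applying $G_\epsilon$. By Parseval's identity and the Cauchy--Schwarz inequality, its norm from $C^0$ to $C^1$ is $O(\epsilon)$.

Choose the sinusoid $d$ so that its periodic response through $G_\epsilon$ is $\sin t$. Periodic solutions of the loop then correspond to solutions of $e=\sin+G_\epsilon\mc H(e)$. For $|a|\le R_1$ and small $\epsilon$, the contraction principle in the ball $\|w\|_{C^1}\le1/2$ solves
\[
w=K_\epsilon\mc H(\sin+g_a+w).
\]
The solution is $O(\epsilon)$ and continuous in $a$. With $e=\sin+g_a+w$, only the second harmonic remains to be balanced. This is a continuous equation of the form $F(a)+O(\epsilon)=0$. Both winding numbers persist for small $\epsilon$. So there is a root with $|a|<R_0$ and another with $R_0<|a|<R_1$. The symmetry $e(t)\mapsto-e(t+\pi)$ replaces $a$ by $-a$ and gives a third solution.
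\end{proof}

\section{ILLUSTRATIVE EXAMPLE: A MEMS NANOPOSITIONER}\label{sec:example}
The nanopositioner model and the controller in~\cite{Shi22} are
\[
G(s)=\frac{5.493\times10^8}{s^2+541.6s+5.465\times10^8},
\]
$k_h=0.4939$, $\omega_h=1.1705\times10^4$ rad/s and $\alpha=0$. The describing function predicts a reduction of about $22$ dB at the resonance.

The root in Theorem~\ref{thm:NI} is $p\approx9.9\times10^3\ \mathrm{s}^{-1}$. The plant is stable and its poles are not real. Hence there are periodic disturbances that give this loop any number of attractors, and others that give it chaotic responses.

Adding leakage does not restore convergence. Put $\sigma=270.8$ and
\[
\nu_\kappa^2=5.465\times10^8-5.493\times10^8\kappa-\sigma^2.
\]
Under the feedback $\kappa y$, the signal $q=e^{\sigma t}y$ satisfies $\ddot q+\nu_\kappa^2q=0$. Start from $(q,\dot q)=(1,0)$. Apply gain $0$ for time $\pi/(2\nu_0)$ and then gain $\kappa$ for time $\pi/(2\nu_\kappa)$. This is the classical way to excite a parametric resonance, and it leads to $(-\nu_0/\nu_\kappa,0)$. By Remark~\ref{rem:lower},
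\[
\lambda\ge\frac{2\ln(\nu_0/\nu_\kappa)}{\pi(\nu_0^{-1}+\nu_\kappa^{-1})}-\sigma
\]
whenever $0\le\kappa\le k_h$ and $\nu_\kappa^2>0$. The right-hand side is about $1.8\times10^3\ \mathrm{s}^{-1}$ for $\kappa=0.4939$, and it is still positive for $\kappa=0.072$. Thus both parts of Corollary~\ref{cor:chaos} apply for every $k_h\ge0.072$, whatever the values of $\omega_h$ and $\alpha$.

This limits the damping that a convergent design can provide. Let $r=0$, and let $y$ be a periodic response to a sinusoid $d$ of frequency $\Omega$. Taking the component at frequency $\Omega$ in (\ref{eq:plant}) and using $|x_h|\le k_h|y|$ gives
\[
|G(j\Omega)|\,d_{\mathrm{rms}}\le(1+k_h|G(j\Omega)|)\,y_{\mathrm{rms}}.
\]
The peak of $|G|$ is about $43.4$. Therefore an element (\ref{eq:higs}) that gives this plant a unique steady state for every periodic disturbance attenuates no sinusoid by as much as $12.4$ dB relative to the open loop.

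These conclusions concern worst-case inputs. They do not show that the $22$ dB prediction is inaccurate for a pure sinusoid. The inputs of Lemma~\ref{lem:realize} have a large dynamic range, and the attractors they produce may be close together compared with the input amplitude.

\section{CONCLUSION}\label{sec:conclusion}
For one HIGS and a strictly proper SISO linear plant, a linear reset system determines exactly the worst-case incremental growth rate and the incremental $L_p$ gains of the loop. The loop is exponentially convergent, uniformly over its inputs, precisely when the growth exponent is negative. For a stable plant, a positive exponent allows arbitrarily many attractors under periodic forcing, and allows chaos when the slowest modes are oscillatory. Every NI plant in positive feedback with a HIGS without leakage has a positive exponent. We have not determined whether nonuniform convergence can hold when the exponent is zero, or which loops have a unique response to every single sinusoid.

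\end{document}
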